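# A Short Proof of Pointwise Adaptation over Anisotropic Hölder Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klutchnikoff (2014) found the adaptive rate for estimating a function at a point, in Gaussian white noise, over a scale of anisotropic Hölder spaces. We give a short, self-contained proof of his upper and lower bounds. The upper bound holds for his estimator and every loss exponent $q>0$, uniformly over the scale, with no logarithmic loss at the largest smoothness. The idea is to compare the selected bandwidth with one that depends on the noise. This bounds the error on almost every sample path and leaves a single union bound to carry out.

**Keywords and phrases:** adaptive estimation, Lepski's method, anisotropy, pointwise risk, end-point effect.

**AMS subject classification:** 62G05, 62G20.

## 1 Introduction

The purpose of this note is to simplify the proof of the main results of Klutchnikoff (2014), which determine the price of unknown anisotropic smoothness when a signal is estimated at one point.

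Lepski (1990) showed that in dimension one this price is a logarithmic factor, which disappears on the smoothest class of the scale. This disappearance is called the end-point effect. Kerkyacharian, Lepski, and Picard (2001) extended his selection rule to anisotropic bandwidths, comparing two bandwidths through their coordinatewise maximum. Klutchnikoff (2014) combined such a rule with a grid that preserves the end-point effect, and proved that the resulting rate is optimal for a new criterion. Rules that minimize a penalized criterion were analysed through oracle inequalities by Goldenshluger and Lepski (2008) and by Rebelles (2015), who obtains the end-point effect in density estimation. Those two papers concern other estimators than the one studied here.

The proof in Klutchnikoff (2014) compares the selected bandwidth with a deterministic oracle. The selection rule may reject this oracle, and near the end point the probability of rejection is not negligible. The risk is therefore split according to the size of the selected bandwidth. Each piece requires a deviation bound and a moment bound at a random index, and the two are joined by the Cauchy–Schwarz inequality.

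We use instead a comparison bandwidth that cannot be rejected. Bandwidths are arranged in levels according to their variance. Let $\tau$ be the first level from which both the bias of a balanced bandwidth and the realized noise stay below their thresholds. The balanced bandwidth of level $\tau$ passes every test, so the triangle inequality bounds the error by a multiple of the threshold $S_\tau$. Since $\tau$ does not involve the selection rule, the moments of $S_\tau$ follow from a Gaussian union bound. We also never solve the bias–variance equation, which removes the computations needed to place an explicit oracle in the grid.

Several ingredients are borrowed. The estimator, the rate and the criterion are Klutchnikoff's. The bias estimate and the three-term triangle inequality are standard since Kerkyacharian, Lepski, and Picard (2001). Estimators of small bias at all variance levels beyond the oracle appear in Goldenshluger and Lepski (2008) and Klutchnikoff (2014). Deterministic versions of Lepski's argument, applied when the noise is below its thresholds, are found in Mathé (2006) and Blanchard, Mathé, and Mücke (2019). Our lower bound uses the two-point method of Brown and Low (1996), in the Cauchy–Schwarz form that Duchi and Ruan (2018) apply to general losses. No result of these papers is assumed below.

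Section 2 recalls the optimality criterion, and Section 3 describes the model and the estimator. The results are stated in Section 4 and proved in Section 5. Four short lemmas are proved in the appendix.

## 2 Adaptive rates of convergence

The definitions of this section are those of Klutchnikoff (2014). Let $R_\varepsilon(\tilde f,\theta)$ denote the maximal risk of an estimator $\tilde f$, at noise level $\varepsilon$, over a class indexed by $\theta\in\mathcal K\subset\mathbb R^m$.

**Definition 1.** A family $\Psi=\{\psi_\varepsilon(\theta)\}$ of positive normalizations is *achievable* if some estimator $\tilde f$ satisfies $R_\varepsilon(\tilde f,\theta)=O(\psi_\varepsilon(\theta))$ as $\varepsilon\to0$, for each $\theta\in\mathcal K$.

For two families $\Psi$ and $\Phi$, with limits taken as $\varepsilon\to0$, put

$$
\begin{aligned}
\mathcal K(\Psi\ll\Phi)&=\Big\{\theta:\ \frac{\psi_\varepsilon(\theta)}{\phi_\varepsilon(\theta)}\to0\Big\},\\
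\mathcal K(\Psi\ggg\Phi)&=\Big\{\theta:\ \frac{\psi_\varepsilon(\theta)}{\phi_\varepsilon(\theta)}\,\frac{\psi_\varepsilon(\theta')}{\phi_\varepsilon(\theta')}\to\infty\ \text{ for all }\theta'\in\mathcal K(\Psi\ll\Phi)\Big\}.
\end{aligned}
$$

**Definition 2.** An achievable family $\Phi$ is the *adaptive rate of convergence* if, for every achievable $\Psi$, the set $\mathcal K(\Psi\ll\Phi)$ lies in a manifold of dimension $m-1$ and $\mathcal K(\Psi\ggg\Phi)$ has nonempty interior.

## 3 Statistical model and estimation procedure

### 3.1 Multivariate Gaussian white noise model

We observe

$$
Y_\varepsilon(du)=f(u)\,du+\varepsilon W(du),\qquad u\in\mathcal D,
$$

where $W$ is a standard white noise, and we estimate $f(t)$ at a fixed $t\in\mathcal D$. Klutchnikoff (2014) states the model on $(-1,1)^d$ but integrates his kernels over $\mathbb R^d$. To cover both readings, we allow $\mathcal D=(-1,1)^d$ or $\mathcal D=\mathbb R^d$.

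### 3.2 Anisotropic Hölder spaces

Let $\beta\in(0,\infty)^d$ and $L>0$, and let $m_i$ be the largest integer strictly smaller than $\beta_i$. A function $f:\mathbb R^d\to\mathbb R$ belongs to $\mathbb H_d(\beta,L)$ if, for all $i$, $u\in\mathbb R^d$ and $y\in\mathbb R$,

$$
|\partial_i^jf(u)|\le L\quad(0\le j\le m_i),\qquad
|\partial_i^{m_i}f(u+ye_i)-\partial_i^{m_i}f(u)|\le L|y|^{\beta_i-m_i}.
$$

Fix $b\in(0,\infty)^d$ and $0<L_*<L^*$. The parameter $\theta=(\beta,L)$ ranges over $\mathcal K=\prod_i(0,b_i]\times[L_*,L^*]$.

### 3.3 Risks and rates

For a fixed $q>0$, the risk is

$$
R_\varepsilon(\tilde f,\theta)=\sup_{f\in\mathbb H_d(\beta,L)}\big(\mathbf E_f|\tilde f-f(t)|^q\big)^{1/q}.
$$

Write $\bar\beta=(\sum_i1/\beta_i)^{-1}$ and $a(\beta)=2\bar\beta/(2\bar\beta+1)$. The family $N$ of minimax rates and the family $\Phi$ are given by

$$
N_\varepsilon(\theta)=L^{1-a(\beta)}\varepsilon^{a(\beta)},\qquad
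\phi_\varepsilon(\theta)=N_\varepsilon(\theta)\,\rho_\varepsilon(\theta)^{a(\beta)/2},\qquad
\rho_\varepsilon(\theta)=1+2\log_+\frac{N_\varepsilon(\theta)}{N_\varepsilon(b,L_*)}.
$$

### 3.4 Procedure of estimation

**Collection of kernel estimators.** Let $K(v)=\prod_i\omega_i(v_i)$, where $\omega_i\in L_2(\mathbb R)$ and

$$
\int|\omega_i(y)|(1+|y|)^{b_i}dy<\infty,\qquad \int\omega_i(y)\,dy=1,\qquad\int\omega_i(y)y^j\,dy=0\quad(1\le j<b_i). \tag{1}
$$

Assume $0<\varepsilon<L_*/\|K\|_2$, so that $r=(\|K\|_2\varepsilon/L_*)^{a(b)}<1$. An index $k\in\mathbb Z^d$ has *bandwidth* $h^{(k)}$ and *level* $|k|$, where

$$
h_i^{(k)}=r^{1/b_i}2^{-k_i},\qquad |k|=\sum_i(k_i+1).
$$

All bandwidths of level $n$ have the same volume $\prod_ih_i^{(k)}=V_n:=2^{d-n}r^{1/\bar b}$. With coordinatewise division, set

$$
\hat f_k=V_{|k|}^{-1}\int_{\mathcal D}K\Big(\frac{t-u}{h^{(k)}}\Big)\,Y_\varepsilon(du),\qquad k\in\mathbb Z^d.
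$$

The standard deviation of $\hat f_k$ is at most $\sigma_{|k|}$, where

$$
\sigma_n=\|K\|_2\,\varepsilon\,V_n^{-1/2}=2^{(n-d)/2}L_*r .
$$

For $n\ge0$, put $w_n=1+n\log2$ and $S_n=\sigma_n\sqrt{w_n}$.

**Bandwidth selection.** The grid is

$$
\mathcal Z_\varepsilon=\bigcup_{n=0}^{n_\varepsilon}\mathcal Z(n),\qquad
\mathcal Z(n)=\{k\in\mathbb Z^d:\ |k|=n,\ \max_i|k_i|\le C_1n+1\}.
$$

Writing $k\wedge\ell$ for the coordinatewise minimum, define the admissible set

$$
\mathcal A=\big\{k\in\mathcal Z_\varepsilon:\ |\hat f_{k\wedge\ell}-\hat f_\ell|\le C^*S_{|\ell|}\ \text{ for all }\ell\in\mathcal Z_\varepsilon\text{ with }|\ell|\ge|k|\big\}.
$$

The estimator is $\hat f=\hat f_{\hat k}$, where $\hat k$ is an element of $\mathcal A$ of smallest level, with ties broken by any fixed rule. If $\mathcal A$ is empty, $\hat f=0$.

Of the tuning constants we require only

$$
C_1\ge1+1/\bar b,\qquad C^*>2\sqrt q,\qquad \sigma_{n_\varepsilon+1}\ge L^*. \tag{2}
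$$

The values in Klutchnikoff (2014, §5.1) satisfy (2). They are

$$
C_1=\Big(1+\frac1{2\bar b}\Big)\Big(1+\sqrt{\frac2{\log2}}\Big),\qquad
C^*=2\big(C_2+\sqrt{6q+4}\big),\qquad
n_\varepsilon=d+\Big\lfloor2\log_2\frac{L^*\vee1}{L_*r}\Big\rfloor,
$$

where $C_2>0$ depends on $K$ and $b$.

## 4 Main result

For $\gamma>0$, let $\mathcal L(\gamma)=\{(\beta,L)\in\mathcal K:\bar\beta=\gamma\}$. The following statements are numbered as in Klutchnikoff (2014).

**Theorem 1.** *If $\Psi$ is achievable and $(\beta_0,L_0)\in\mathcal K(\Psi\ll\Phi)$, then*

$$
\mathcal K(\Psi\ll\Phi)\subseteq\mathcal L(\bar\beta_0)\qquad\text{and}\qquad\bigcup_{\gamma>\bar\beta_0}\mathcal L(\gamma)\subseteq\mathcal K(\Psi\ggg\Phi).
$$

**Theorem 2.** *Under (1) and (2), there is a constant $M_q$ such that*

$$
R_\varepsilon(\hat f,\theta)\le M_q\,\phi_\varepsilon(\theta)\qquad\text{for all }\theta\in\mathcal K\text{ and all }0<\varepsilon<L_*/\|K\|_2 .
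$$

*The constant depends only on $q,b,K,C_1,C^*$ and, when $\mathcal D$ is the cube, on $t$.*

**Corollary 1.** *The adaptive rate of convergence is $\Phi$.*

**Corollary 2.** *Neither $N$ nor any family that differs from $N$ at a single $\theta$ is achievable.*

### 4.1 Remarks

First, Theorem 2 gives slightly more than the original statement. Any threshold constant $C^*>2\sqrt q$ is allowed, whatever the kernel, and $M_q$ does not depend on $L_*$ or $L^*$.

Second, the original definition of $\Phi$ has $\log$ in place of $\log_+$. Nothing is lost by this change. The two definitions agree for $\varepsilon\le L_*$. For larger $\varepsilon$, the original $\rho_\varepsilon$ is nonnegative on all of $\mathcal K$ only if $2a(b)\log(\varepsilon/L_*)\le1$, as one sees by taking $L=L_*$ and $\bar\beta\to0$. In that case it is at least $a(\beta)$. Since $a^{a/2}\ge1/2$ on $(0,1)$, the two normalizations then differ by a factor of at most $2$.

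## 5 Proof

### 5.1 Basic notations

The letter $C$ denotes constants with the same dependence as $M_q$. For a given $f$, write $\hat f_k=\mu_k+\xi_k$, where $\mu_k$ is deterministic and $\xi_k$ is a centered Gaussian variable. For $n\ge0$, let

$$
Q_n=\{k\in\mathbb Z^d:\ |k|\le n,\ \max_i|k_i|\le C_1n+1\},\qquad \zeta_n=\max_{k\in Q_n}|\xi_k|.
$$

The set $Q_n$ contains $\mathcal Z(0),\dots,\mathcal Z(n)$, is stable under $\wedge$, and has at most $(2C_1n+3)^d$ elements. The definition of $S_n$ gives

$$
S_n\le S_{n+1}\le2S_n,\qquad S_n\le2^nL_*r\qquad(n\ge0). \tag{3}
$$

### 5.2 Auxiliary results

**Lemma 1.** *Let $\Psi$ be achievable and $\theta_0\in\mathcal K(\Psi\ll\Phi)$. For all $\theta\in\mathcal K$ and $\nu>0$,*

$$
\liminf_{\varepsilon\to0}\ e^{\nu\rho_\varepsilon(\theta_0)}\,\frac{\psi_\varepsilon(\theta)}{\phi_\varepsilon(\theta_0)}>0 .
$$

The other three lemmas are deterministic. In them, $\theta=(\beta,L)\in\mathcal K$ and $f\in\mathbb H_d(\beta,L)$.

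**Lemma 2.** *If $n\ge d$ and $LV_n^{\bar\beta}\le S_n$, then some $\kappa\in\mathcal Z(n)$ satisfies $h_i^{(\kappa)}\le2V_n^{\bar\beta/\beta_i}$ for all $i$.*

**Lemma 3.** *There is a constant $\lambda$, depending only on $b$, $K$ and, for the cube, $t$, with the following property. If $s>0$ and $h_i^{(k)}\le2s^{1/\beta_i}$ for all $i$, then*

$$
|\mu_k-f(t)|\le\lambda Ls\qquad\text{and}\qquad|\mu_{k\wedge\ell}-\mu_\ell|\le\lambda Ls\quad\text{for all }\ell\in\mathbb Z^d.
$$

**Lemma 4.** *Let $\Lambda\ge1$ and $n\ge d$. If $n=d$ or $S_n<\Lambda LV_n^{\bar\beta}$, then $S_n\le C\phi_\varepsilon(\theta)$, where $C$ may also depend on $\Lambda$.*

### 5.3 Proof of Theorem 1

For fixed $\theta=(\beta,L)$ we have $\rho_\varepsilon(\theta)=O(\log(1/\varepsilon))$ and $\phi_\varepsilon(\theta)=\varepsilon^{a(\beta)+o(1)}$. Take logarithms in Lemma 1, with $\theta_0=(\beta_0,L_0)$, and let $\nu\to0$. This gives

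$$
\liminf_{\varepsilon\to0}\frac{\log\big(\psi_\varepsilon(\theta)/\phi_\varepsilon(\theta)\big)}{\log(1/\varepsilon)}\ \ge\ a(\beta)-a(\beta_0)\qquad\text{for all }\theta\in\mathcal K. \tag{4}
$$

If $\theta\in\mathcal K(\Psi\ll\Phi)$, the left side is at most $0$, so $\bar\beta\le\bar\beta_0$. Exchanging $\theta$ and $\theta_0$ gives equality, which is the first inclusion.

Now let $\bar\beta>\bar\beta_0$ and $\theta'\in\mathcal K(\Psi\ll\Phi)$. The right side of (4) is positive at $\theta$ and zero at $\theta'$. Adding the two inequalities shows that the product of the two ratios tends to infinity, which is the second inclusion. ∎

### 5.4 Proof of Theorem 2

Fix $\theta=(\beta,L)\in\mathcal K$ and $f\in\mathbb H_d(\beta,L)$. Let $c$ be the midpoint of $(\sqrt q,\,C^*/2)$, and put $\Lambda=\max\{1,\lambda/(C^*-2c)\}$. Call a level $n\ge d$ *good* if

$$
\Lambda LV_n^{\bar\beta}\le S_n\qquad\text{and}\qquad\zeta_n\le cS_n .
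$$

Let $\tau\ge d$ be the smallest integer such that every level $n\ge\tau$ is good. If there is none, set $\tau=S_\tau=\infty$. The theorem follows from the two bounds

$$
\mathbf E_fS_\tau^q\le C\phi_\varepsilon(\theta)^q\qquad\text{and}\qquad|\hat f-f(t)|\le CS_\tau\quad\text{almost surely.}
$$

**The moment bound.** By (3), $S_\tau$ is at most the larger of $S_d$ and $2\sup\{S_n:n\ge d\text{ is not good}\}$. Lemma 4 controls $S_d$ and the levels at which the first condition fails. Hence

$$
\mathbf E_fS_\tau^q\le C\phi_\varepsilon(\theta)^q+2^q\sum_{n\ge d}S_n^q\,\mathbf P_f(\zeta_n>cS_n).
$$

Each $\xi_k$ with $k\in Q_n$ has variance at most $\sigma_n^2$, so a union bound gives

$$
\mathbf P_f(\zeta_n>cS_n)\le2(2C_1n+3)^d\,2^{-c^2n/2}.
$$

Also $S_n\le S_d\,2^{n/2}\sqrt{1+n}$. Since $c^2>q$, the sum is at most

$$
CS_d^q\sum_{n\ge d}(1+n)^{d+q/2}\,2^{-(c^2-q)n/2}\le C\phi_\varepsilon(\theta)^q .
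$$

This proves the first bound. In particular, $\tau<\infty$ almost surely.

**The pathwise bound.** Fix a sample path with $\tau\le n_\varepsilon$. Lemma 2 provides $\kappa\in\mathcal Z(\tau)\subset\mathcal Z_\varepsilon$ to which Lemma 3 applies with $s=V_\tau^{\bar\beta}$, and $\lambda Ls\le(C^*-2c)S_\tau$. For any $\ell\in\mathcal Z_\varepsilon$, the level $n=\tau\vee|\ell|$ is good and $Q_n$ contains both $\ell$ and $\kappa\wedge\ell$. Therefore

$$
|\hat f_{\kappa\wedge\ell}-\hat f_\ell|\le(C^*-2c)S_\tau+2\zeta_n\le C^*S_{\tau\vee|\ell|}\qquad\text{for all }\ell\in\mathcal Z_\varepsilon. \tag{5}
$$

Thus $\kappa\in\mathcal A$, and so $|\hat k|\le\tau$. It follows that

$$
|\hat f-f(t)|\le|\hat f_{\hat k}-\hat f_{\kappa\wedge\hat k}|+|\hat f_{\hat k\wedge\kappa}-\hat f_\kappa|+|\hat f_\kappa-f(t)|\le3C^*S_\tau .
$$

Here the first term is bounded by (5), the second by the admissibility of $\hat k$, and the third by $\lambda Ls+\zeta_\tau$.

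If $\tau>n_\varepsilon$, then $L\le S_\tau$ by (2), and $\mathcal Z_\varepsilon\subset Q_\tau$. We always have $|f(t)|\le L$ and $|\mu_k|\le\|K\|_1L$. Whether or not $\mathcal A$ is empty, this gives

$$
|\hat f-f(t)|\le(1+\|K\|_1)L+\zeta_\tau\le CS_\tau .\qquad∎
$$

### 5.5 Proof of the corollaries

By Theorem 2, $\Phi$ is achievable. Let $\Psi$ be achievable. If $\mathcal K(\Psi\ll\Phi)$ is empty, then $\mathcal K(\Psi\ggg\Phi)=\mathcal K$ and there is nothing to prove. Otherwise take $\theta_0=(\beta_0,L_0)\in\mathcal K(\Psi\ll\Phi)$. If $\beta_0=b$, then $\rho_\varepsilon(\theta_0)$ does not depend on $\varepsilon$, and Lemma 1 with $\theta=\theta_0$ gives a contradiction. Hence $\bar\beta_0<\bar b$, and $\bigcup_{\gamma>\bar\beta_0}\mathcal L(\gamma)$ has nonempty interior. Since $\mathcal L(\bar\beta_0)$ lies in a smooth hypersurface, Theorem 1 yields Corollary 1.

Finally, $N_\varepsilon(\theta)/\phi_\varepsilon(\theta)\to0$ whenever $\beta\ne b$. These parameters do not lie in a single $\mathcal L(\gamma)$, even after one is removed. So Theorem 1 yields Corollary 2. ∎

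## A Proof of Lemma 1

Write $\theta_0=(\beta,L)$, $\phi=\phi_\varepsilon(\theta_0)$ and $\rho=\rho_\varepsilon(\theta_0)$. Fix a smooth, compactly supported $G\in\mathbb H_d(\beta,L)$ with $G(0)>0$. For a constant $\eta>0$, put $s=\eta\phi$ and

$$
g(u)=s\,G\Big(\frac{u_1-t_1}{s^{1/\beta_1}},\dots,\frac{u_d-t_d}{s^{1/\beta_d}}\Big).
$$

For small $\varepsilon$ we have $s\le1$, and then $g\in\mathbb H_d(\beta,L)$ by scaling. Since $\phi^{2+1/\bar\beta}=L^{1/\bar\beta}\varepsilon^2\rho$, we can choose $\eta$, independently of $\varepsilon$, so that

$$
\varepsilon^{-2}\|g\|_2^2=\eta^{2+1/\bar\beta}L^{1/\bar\beta}\|G\|_2^2\,\rho\le q\nu\rho .
$$

Let $\tilde f$ achieve $\Psi$, and let $E=\{\tilde f\ge g(t)/2\}$. The risk of $\tilde f$ at $g$ is $o(\phi)$, while $g(t)=\eta G(0)\phi$. Markov's inequality gives $\mathbf P_g(E)\to1$. By the Cauchy–Schwarz inequality,

$$
\mathbf P_g(E)^2\le\mathbf P_0(E)\,\mathbf E_0\Big[\Big(\frac{d\mathbf P_g}{d\mathbf P_0}\Big)^2\Big]=\mathbf P_0(E)\exp\Big(\varepsilon^{-2}\int_{\mathcal D}g^2\Big)\le\mathbf P_0(E)\,e^{q\nu\rho}.
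$$

Therefore

$$
\big(\mathbf E_0|\tilde f|^q\big)^{1/q}\ge\tfrac12g(t)\,\mathbf P_0(E)^{1/q}\ge\big(\tfrac12-o(1)\big)\,\eta G(0)\,\phi\,e^{-\nu\rho}.
$$

The zero function belongs to every class, so the left side is $O(\psi_\varepsilon(\theta))$ for every $\theta\in\mathcal K$. ∎

## B Proof of Lemma 2

Put $s=V_n^{\bar\beta}$ and define real numbers $x_i$ by $r^{1/b_i}2^{-x_i}=s^{1/\beta_i}$. Multiplying over $i$ gives $\sum_i(x_i+1)=n$.

We have $s\le1$ because $n\ge d$, and $s\le S_n/L\le2^nr$ by (3). Hence $s^{1/\beta_i}\le s^{1/b_i}\le(2^nr)^{1/b_i}$, that is, $x_i\ge-n/b_i$.

Round $x_2,\dots,x_d$ down to integers $\kappa_2,\dots,\kappa_d$, and choose $\kappa_1$ so that $|\kappa|=n$. Then $\kappa_i+1\ge x_i$ for all $i$, which is the required bound on $h_i^{(\kappa)}$. The numbers $\kappa_i+1$ are at least $-n/b_i$ and sum to $n$, so each lies in $[-n/\bar b,\ n+n/\bar b]$. By (2), $\kappa\in\mathcal Z(n)$. ∎

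## C Proof of Lemma 3

Let $g=f\mathbf 1_{\mathcal D}$ and, for $h\in[0,\infty)^d$, let

$$
F(h)=\int_{\mathbb R^d} K(v)\,g(t_1-h_1v_1,\dots,t_d-h_dv_d)\,dv .
$$

Then $F(0)=f(t)$ and $F(h^{(k)})=\mu_k$.

Fix $i$ and a point $u$ with $u_i=t_i$. There is a polynomial $P$ of degree less than $\beta_i$ such that $P(0)=g(u)$ and

$$
|g(u+ye_i)-P(y)|\le CL|y|^{\beta_i}\qquad(y\in\mathbb R).
$$

Indeed, if $u\notin\mathcal D$, the whole line misses $\mathcal D$ and we take $P=0$. Otherwise we take the Taylor polynomial of degree $m_i$ of $y\mapsto f(u+ye_i)$, whose error is at most $L|y|^{\beta_i}$. In the case of the cube, replacing $f$ by $g$ adds at most $L\mathbf 1_{\{|y|\ge\delta\}}\le L\delta^{-b_i}|y|^{\beta_i}$, where $\delta=1-|t_i|$.

In $F(h)$, integrate first with respect to $v_i$. By (1), $\int\omega_i(v_i)P(-h_iv_i)\,dv_i=P(0)=g(u)$. So replacing $h_i$ by $0$ changes $F(h)$ by at most $CLh_i^{\beta_i}$, whatever the other coordinates of $h$ are. Consequently, moving $h_i$ within $[0,2s^{1/\beta_i}]$ changes $F(h)$ by at most $CLs$.

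At most $d$ such moves lead from $0$ to $h^{(k)}$. Likewise, at most $d$ lead from $h^{(\ell)}$ to $h^{(k\wedge\ell)}=h^{(k)}\vee h^{(\ell)}$. ∎

## D Proof of Lemma 4

Write $a=a(\beta)\le a(b)$ and $N=N_\varepsilon(\theta)$. Since $\|K\|_2\varepsilon/L_*<1$,

$$
S_d=\sqrt{w_d}\,L_*r\le\sqrt{w_d}\,L_*^{1-a}(\|K\|_2\varepsilon)^a\le CN\le C\phi_\varepsilon(\theta).
$$

Now suppose $S_n<\Lambda LV_n^{\bar\beta}$. Substituting $V_n=\|K\|_2^2\varepsilon^2w_n/S_n^2$ gives

$$
S_n\le\Lambda^{1-a}\|K\|_2^a\,N\,w_n^{a/2}\le CN\,w_n^{a/2}. \tag{6}
$$

As $a<1$, division by $\sqrt{w_n}$ yields $\sigma_n\le CN$. But $\sigma_n=2^{(n-d)/2}\|K\|_2^{a(b)}N_\varepsilon(b,L_*)$, so taking logarithms gives $w_n\le C\rho_\varepsilon(\theta)$. Inserting this in (6) proves $S_n\le C\phi_\varepsilon(\theta)$. ∎
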